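# The Risk of Missing the Best Product: Regret Tails of Experimentation on a Brownian Path

Claude

*Autonomous unpublished manuscript*

## Abstract

**Problem Definition:** Yang, Guda and Li model new product development as a search for the maximum of a Brownian path. They compare expected improvement, a segment-based heuristic, and random sampling, and they warn that the first can over-commit to an early winner. We ask how likely each policy is to overlook a product that beats the firm's final choice by more than $\varepsilon$.

**Methodology:** We take a driftless Brownian path, exact observations and $T$ tests. We bound the tail of the simple regret from both sides as $T\to\infty$.

**Results:** For fixed $\varepsilon$, the miss probability under expected improvement is $e^{-\Theta(\sqrt T)}$, with constants that do not depend on $\varepsilon$. It is $e^{-\Theta(\varepsilon\sqrt T)}$ under the heuristic and under random sampling. Under a uniform grid it is $e^{-(2+o(1))\varepsilon^2T}$, and no adaptive policy improves this exponent. Hence expected improvement has the smallest mean regret of the four policies and, for large fixed $\varepsilon$, the largest miss probability. If it is stopped when its expected gain falls to $g$, its miss probability is $g^{1+o(1)}$ as $g\to0$, for every fixed $\varepsilon$. Finally, among policies that keep a fixed fraction $1-\theta$ of the optimal tail exponent, the best mean regret is $e^{-\Theta(\sqrt{\theta T})}$.

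**Implications:** Over long horizons, average performance is a poor guide to the risk of a large miss. Dividing the budget between expected improvement and a grid attains the best trade-off, up to a constant factor in the exponent of the mean.

**Keywords:** New Product Development, Expected Improvement, Brownian Motion, Tail Risk.

## 1 Introduction

A firm that tests finitely many designs cannot be sure that it has found the best one. Falling slightly short is harmless, whereas leaving a far better product to a competitor is not. Mean regret does not separate these two outcomes.

Yang, Guda and Li (henceforth YGL) raise this concern twice. Their Section 6.3 argues informally that expected improvement under-invests in exploration after an early winner, while their segment-based search over-invests. Their Section 8 reports the worst regret among simulated paths as a measure of robustness. Both discussions concern the upper tail of the regret, which we determine in this paper.

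### 1.1 Illustrative Example

Suppose performance rises over the first half of a product line and is nearly flat over the second half. The first test, at the far end, reveals a strong product. Expected improvement then spends its budget separating near-ties on the plateau, and it never tests the first quarter of the line.

Suppose that quarter hides a peak as high as the plateau. Such a peak is unlikely, but one that is higher by a further $\varepsilon$ is, on a logarithmic scale, hardly less likely. The policy therefore has little more protection against a large miss than against a small one. We show that this scenario has the same exponential order as the total probability of a miss.

### 1.2 A Preview of Our Main Results

Let $r_T$ be the simple regret after $T$ tests. As $T\to\infty$, the following hold uniformly over $\varepsilon\ge T^{-1/6}$.

| Policy | $-\log \mathbb P(r_T>\varepsilon)$ |
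|---|---|
| Expected improvement | $\Theta(\sqrt T+\varepsilon^2)$ |
| Segment-based search | $\Theta(\varepsilon\sqrt T+\varepsilon^2)$ |
| Random benchmark | $\Theta(\varepsilon\sqrt T+\varepsilon^2)$ |
| Uniform grid (optimal among all policies) | $(2+o(1))\,\varepsilon^2T$ |

Section 7 gives an exact exponent for expected improvement with a stopping rule, and the trade-off between mean and tail. Section 8 applies the table to the worst-case statistic of YGL. For expected improvement, that statistic passes from exponentially small to the order it would have with no experimentation, as the logarithm of the number of paths moves between two constant multiples of $\sqrt T$.

## 2 Literature Review

Our question connects two streams of work.

### 2.1 Search on a Brownian Path

Callander (2011) uses a Brownian path to model trial and error. Locatelli (1997) studies expected improvement in this setting, and YGL prove that its objective is unimodal on each segment. Bull (2011) obtains rates for functions in the reproducing-kernel space of the prior, which excludes Brownian paths.

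Non-adaptive policies have mean regret at least of order $T^{-1/2}$ (Ritter, 1990). For adaptive policies, Calvin (2007) gives a lower bound of the form $e^{-CT/\log T}$, and Calvin et al. (2017) attain every polynomial rate. The closest tail guarantee is that of Grill et al. (2018). Their optimistic algorithm is $\varepsilon$-accurate with probability $1-\varepsilon$ after $O(\log^2(1/\varepsilon))$ tests on average. These upper bounds concern other algorithms. We know of no earlier two-sided tail estimates for the policies of YGL.

We borrow two ideas. The sum of reciprocal depths behind Lemma 2 is the central quantity of Calvin et al. (2017). Supermartingales are used by Bect et al. (2019) to prove consistency of sequential designs. Ours is built from the classical Bessel kernels.

### 2.2 Tail Risk in Experimentation and Learning

Fan and Glynn (2021) show that bandit policies optimized for mean cumulative regret have heavy regret tails. Simchi-Levi et al. (2023) characterize the trade-off between the two criteria. Komiyama (2022) shows that Bayes-optimal best-arm identification can perform poorly on a fixed instance. Our results share this theme, but the mechanism differs. Those papers have finitely many arms and noisy rewards, whereas here observations are exact and the risk lies entirely in untested products.

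## 3 Model

The performance of product $x\in[0,1]$ is $f(x)$, where $f$ is a standard Brownian motion. Another diffusion parameter would only rescale $\varepsilon$. The status quo is $x_0=0$. A policy chooses $x_1,\dots,x_T$ sequentially and observes each $f(x_t)$. It may be randomized and may depend on $T$. Let $\mathcal F_t$ be the information after $t$ tests, including any randomization, and put
$$M_t=\max_{0\le s\le t}f(x_s),\qquad M=\max_{[0,1]}f,\qquad r_t=M-M_t .$$
We call $M_t$ the *incumbent*. Our object of study is the *miss exponent*
$$\mathcal J_T(\varepsilon)=-\log\mathbb P(r_T>\varepsilon).$$

A *segment* is an interval between consecutive tested points. Consider a segment $I$ of length $a$ and a level $m$ at least as high as both endpoint values. Let $d_1\le d_2$ be the *gaps* from these values up to $m$. Define the *depth* and the *reach* of $I$ by
$$\kappa_I(m)=\frac{d_1d_2}{a},\qquad b_I(m)=\frac{a}{\sqrt a+d_2}.$$
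Given $\mathcal F_t$, the path consists of independent Brownian bridges on the segments, and
$$\mathbb P\Big(\max_I f>m\,\Big|\,\mathcal F_t\Big)=e^{-2\kappa_I(m)}.\tag{3.1}$$
The same holds at bounded stopping times.

Let $\mu(x)$ and $\sigma(x)$ be the posterior mean and standard deviation. The *gain* of $x$ over the level $m$ is
$$\mathbb E[(f(x)-m)^+\mid\mathcal F_t]=\sigma(x)H(z),\qquad z=\frac{m-\mu(x)}{\sigma(x)},$$
where $H(z)=\int_0^\infty u\,\phi(z+u)\,du$ and $\phi$ is the standard normal density. Let $G_I(m)$ be the largest gain in $I$. The *innovation* of a test is $\xi=(f(x)-\mu(x))/\sigma(x)$, which is standard normal given the past.

We compare four policies, breaking ties to the left.

- **Expected improvement (EI)**, which YGL call the optimal experimentation policy, tests $x_1=1$ and then maximizes the gain over $M_t$.
- **Segment-based search (SB)** tests $x_1=1$ and then maximizes the gain over the higher endpoint value of the segment containing $x$.
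- **The random benchmark (RB)** of YGL samples independently from the density $1/(\pi\sqrt{x(1-x)})$.
- **The uniform grid (UG)** tests $x_t=t/T$.

The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. We write $A\asymp B$ for $cB\le A\le CB$. All proofs are in the appendices.

## 4 Structural Results

We first describe a single segment, and then give a limit that applies to every policy.

### 4.1 The Gain in One Segment

**Lemma 1.** *Write $\kappa=\kappa_I(m)$ and $b=b_I(m)$, and let $x$ maximize the gain over $m$ in $I$.*

*(a) For $y\ge0$, $\kappa_I(m+y)\ge\kappa+y/b-1/4$.*

*(b) $\dfrac{c\,b\,e^{-2\kappa}}{1+\kappa}\le G_I(m)\le\mathbb E[(\max_If-m)^+\mid\mathcal F_t]\le b\,e^{-2\kappa}$.*

*(c) At $x$, $4\kappa\le z^2\le4\kappa+C\log(2+\kappa)$. The distance from $x$ to either endpoint is at least $2\pi G_I(m)^2$.*

*(d) Suppose $x$ is tested and $|\xi|\le\kappa^{1/8}$. As $\kappa\to\infty$, we have $f(x)<m$, and the depths of the two new segments at level $m$ satisfy*
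$$\kappa_1,\kappa_2=(2+o(1))\kappa,\qquad \kappa_1^{-1}+\kappa_2^{-1}\le\kappa^{-1}+\kappa^{-11/8}.$$

### 4.2 A Limit for Every Policy

**Theorem 1 (The Grid Has the Optimal Exponent).** *For all $\varepsilon>0$, $\mathcal J_T^{\rm UG}(\varepsilon)\ge2\varepsilon^2T-\log T$. Every policy satisfies*
$$\mathcal J_T(\varepsilon)\le2\varepsilon^2T\,(1+CT^{-1/9})\quad\text{for }\varepsilon\ge T^{-1/6},\qquad \mathbb E r_T\ge e^{-C\sqrt T}.$$

Adaptivity does not help here because nearly flat paths are not rare enough. On such a path, the observations give no reason to prefer one region to another.

## 5 Analysis: Expected Improvement

### 5.1 Mean Regret

The upper bound on the miss probability comes from the mean regret. Let $G_t=\max_IG_I(M_t)$, and for $L\ge1$ put
$$\tau_L=\min\{t\ge1:G_t\le e^{-L}\}.$$
This time is bounded, by the separation in Lemma 1(c). Call a period $t<\tau_L$ *shallow* if the segment containing $x_{t+1}$ has depth at most $\kappa_0$ at level $M_t$. The absolute constant $\kappa_0$ is fixed by the next lemma. Let $N_L$ be the number of shallow periods.

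**Lemma 2.** *For $\kappa_0$ large enough, $\mathbb E\exp\big(\frac{\tau_L-1}{2L}-3N_L\big)\le e$.*

**Lemma 3.** *For all $n\ge0$, $\mathbb P(N_L>n)\le Ce^{L/4-cn}$.*

In words, each shallow period generates $O(L)$ further tests, and there are $O(L)$ shallow periods.

**Proposition 1.** *Under EI, $\mathbb E\tau_L\le CL^2$, $\mathbb Er_{\tau_L}\le CL^3e^{-L}$, and $\mathbb Er_T\le Ce^{-c\sqrt T}$.*

By Theorem 1, the exponent $\sqrt T$ has the best possible order.

### 5.2 Early Winners

**Theorem 2 (Tail of Expected Improvement).** *For $T\ge C$ and $\varepsilon\ge T^{-1/6}$,*
$$\mathcal J_T^{\rm EI}(\varepsilon)\asymp\sqrt T+\varepsilon^2 .$$

The order of the exponent is the same for all misses up to size $T^{1/4}$. Beyond that size it is $\varepsilon^2$, as it is for a firm that runs no tests. The proof constructs the scenario of Section 1.1, with a plateau of height $6T^{1/4}$.

## 6 Segment-Based Search

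**Theorem 3 (Tail of Segment-Based Search).** *For $T\ge C$ and $\varepsilon\ge T^{-1/6}$,*
$$\mathcal J_T^{\rm SB}(\varepsilon)\asymp\varepsilon\sqrt T+\varepsilon^2 .$$

The heuristic spreads its tests widely, so one might expect the exponent $\varepsilon^2T$ of a grid. Its weakness is a *cliff*. The gain of a steep segment is of the order of the reciprocal of its slope. A segment that falls by $\varepsilon$ over a length of order $\varepsilon/\sqrt T$ can therefore be left untested, and it is long enough to hide a peak.

## 7 Extensions

### 7.1 Extension 1: A Stopping Rule

A firm that pays $g=e^{-L}$ per test may stop when the expected gain no longer covers this cost, that is, at $\tau_L$. In this case the exponent can be found exactly.

**Theorem 4.** *Under EI, for every fixed $\varepsilon>0$,*
$$\mathbb P(r_{\tau_L}>\varepsilon)=e^{-(1+o(1))L}\qquad\text{as }L\to\infty .$$

Thus, to leading exponential order, misses of all fixed sizes are equally likely.

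### 7.2 Extension 2: Trading the Mean against the Tail

**Theorem 5.** *Fix $\theta\in(0,1)$.*

*(a) Run EI for $\lfloor\theta T\rfloor$ periods and spend the rest on a uniform grid. Then $\mathcal J_T(\varepsilon)\ge2(1-\theta)\varepsilon^2T-\log T$ for all $\varepsilon>0$, and $\mathbb Er_T\le Ce^{-c\sqrt{\theta T}}$.*

*(b) Suppose a sequence of policies satisfies $\liminf_T\mathcal J_T(\varepsilon)/(2\varepsilon^2T)\ge1-\theta$ for some $\varepsilon>0$. Then $\mathbb Er_T\ge e^{-C\sqrt{\theta T}}$ for all large $T$.*

The constants do not depend on $\theta$. In particular, no policy attains both the optimal tail exponent and a mean regret of $e^{-c\sqrt T}$.

## 8 Comparison of the Policies

### 8.1 Benchmark

**Theorem 6.** *For $T\ge C$ and $\varepsilon\ge T^{-1/6}$, $\mathcal J_T^{\rm RB}(\varepsilon)\asymp\varepsilon\sqrt T+\varepsilon^2$. For fixed $\varepsilon$, $\mathcal J_T^{\rm RB}(\varepsilon)\sim4\varepsilon\sqrt{T/\pi}$.*

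**Corollary 1 (Reversal).** *For large $T$, EI has the smallest mean regret of the four policies. There are absolute constants $0<\varepsilon_0\le\varepsilon_1$ such that the following hold for fixed $\varepsilon$ and all large $T$.*

*(a) If $\varepsilon<\varepsilon_0$, EI has a smaller miss probability than SB and RB.*

*(b) If $\varepsilon>\varepsilon_1$, EI has the largest miss probability of the four.*

### 8.2 Worst-Case Simple Regret

As in YGL, let $w_T$ be the largest regret among $S$ independent runs.

**Corollary 2.** *Let $T\to\infty$ with $T^{2/5}\le\log S\le T$. With probability tending to one:*

*(a) $w_T^{\rm UG}\le\sqrt{(\log S)/T}$, and $w_T^{\rm SB}\asymp w_T^{\rm RB}\asymp(\log S)/\sqrt T$.*

*(b) If $\log S\le c\sqrt T$, then $w_T^{\rm EI}\le e^{-c\sqrt T}$.*

*(c) If $\log S\ge C\sqrt T$, then $w_T^{\rm EI}\asymp\sqrt{\log S}$.*

Without any tests, the worst case is also of order $\sqrt{\log S}$. A simulation with too few paths will thus rank EI first in robustness, and one with enough paths will rank it last.

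## 9 Conclusion

The early-winner effect that YGL describe determines the order of the regret tail of expected improvement. Segment-based search is safer against large misses, but its tail exponent has only the order attained by random sampling. A grid has the optimal exponent, and it can be combined with expected improvement.

Our results are asymptotic and make no claim about a particular horizon such as $T=100$. We have not identified the leading constants in Theorems 2 and 3. In particular, we do not know whether SB has a larger exponent than RB, or whether the exact independence of $\varepsilon$ in Theorem 4 also holds with a fixed horizon.

## References

Bect, J., F. Bachoc, and D. Ginsbourger, "A supermartingale approach to Gaussian process based sequential design of experiments," *Bernoulli*, 2019, 25 (4A), 2883–2919.

Bull, A. D., "Convergence rates of efficient global optimization algorithms," *Journal of Machine Learning Research*, 2011, 12, 2879–2904.

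Callander, S., "Searching and learning by trial and error," *American Economic Review*, 2011, 101 (6), 2277–2308.

Calvin, J. M., "A lower bound on complexity of optimization on the Wiener space," *Theoretical Computer Science*, 2007, 383, 132–139.

Calvin, J. M., M. Hefter, and A. Herzwurm, "Adaptive approximation of the minimum of Brownian motion," *Journal of Complexity*, 2017, 39, 17–37.

Fan, L. and P. W. Glynn, "The fragility of optimized bandit algorithms," arXiv:2109.13595, 2021.

Grill, J.-B., M. Valko, and R. Munos, "Optimistic optimization of a Brownian," *Advances in Neural Information Processing Systems*, 2018.

Komiyama, J., "Suboptimal performance of the Bayes optimal algorithm in frequentist best arm identification," arXiv:2202.05193, 2022.

Locatelli, M., "Bayesian algorithms for one-dimensional global optimization," *Journal of Global Optimization*, 1997, 10 (1), 57–76.

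Olver, F. W. J. et al., eds., *NIST Handbook of Mathematical Functions*, Cambridge University Press, 2010.

Revuz, D. and M. Yor, *Continuous Martingales and Brownian Motion*, 3rd ed., Springer, 1999.

Ritter, K., "Approximation and optimization on the Wiener space," *Journal of Complexity*, 1990, 6 (4), 337–364.

Simchi-Levi, D., Z. Zheng, and F. Zhu, "Regret distribution in stochastic bandits: Optimal trade-off between expectation and tail risk," arXiv:2304.04341, 2023.

Yang, Y., H. Guda, and H. Li, "Experimentation in complex environments with learning spillovers: Applications to new product development," working paper, Arizona State University.

## A Proofs of Results in the Main Paper

**Proof of Lemma 1.** (a) We have $\kappa_I(m+y)-\kappa\ge yd_2/a+y^2/a$ and $y^2/a\ge y/\sqrt a-1/4$.

(b) Integrating (3.1) over the levels $m+y$ and using (a) bounds the expected overshoot by $e^{1/2}be^{-2\kappa}/2$. The expected overshoot dominates the gain of every point.

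For the lower bound, put $p=d_1/\sqrt a$ and $q=d_2/\sqrt a$. Consider the point at fraction $s$ of the segment from the endpoint with gap $d_1$, and let $w=\sqrt{s/(1-s)}$. Then
$$\sigma=\frac{\sqrt a\,w}{1+w^2},\qquad z=\frac pw+qw.\tag{A.1}$$
Choose $w^2=(1+\kappa)/(1+q^2)\le1$. Then $\sigma\ge b/2$, $qw\le\sqrt{1+\kappa}$, and $p^2/w^2=(p^2+\kappa^2)/(1+\kappa)\le\kappa$. Hence $z^2\le4(1+\kappa)$. Restricting the integral defining $H$ to $u\le1/(1+z)$ gives $H(z)\ge c\phi(z)/(1+z)^2$, and the bound follows.

(c) By (A.1), $z^2\ge4pq=4\kappa$ and $\sigma\le\sqrt a\min\{w,1\}\le b(1+z)$. Since $H(z)\le\phi(z)$ for $z\ge0$, part (b) gives $(1+z)\phi(z)\ge ce^{-2\kappa}/(1+\kappa)$. Taking logarithms gives the upper bound on $z^2$. Finally, $G_I(m)\le\sigma/\sqrt{2\pi}$, and $\sigma^2$ is at most the distance to either endpoint.

(d) Let $\rho=w^2q/p$. Then $z^2=\kappa(2+\rho+1/\rho)$, so $\rho\to1$ by (c). The new gap is $\sigma(z-\xi)$, and direct substitution gives
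$$\kappa_1=\kappa(1-\xi/z)(1+1/\rho),\qquad\kappa_2=\kappa(1-\xi/z)(1+\rho).$$
Thus $\kappa_1^{-1}+\kappa_2^{-1}=\kappa^{-1}/(1-\xi/z)$. Both claims follow from $|\xi|/z\le\kappa^{-3/8}/2$. ∎

**Proof of Theorem 1.** For the grid, every segment has depth at least $\varepsilon^2T$ at level $M_T+\varepsilon$. Sum (3.1) over the $T$ segments.

For an arbitrary policy, reveal $f(1)$ at the end, which can only lower the regret. Some segment then has length at least $1/(T+1)$. By Lemma C.1(b), all revealed values lie in $[-\delta,\delta]$ with probability at least $e^{-\pi^2/(8\delta^2)}$. On this observable event, apply (3.1) at level $\delta+\varepsilon$ to obtain
$$\mathcal J_T(\varepsilon)\le\frac{\pi^2}{8\delta^2}+2(T+1)(\varepsilon+2\delta)^2 .$$
Take $\delta=(\varepsilon T)^{-1/3}$ for the tail bound, and $\varepsilon=\delta=T^{-1/4}$ for the mean. ∎

**Proof of Lemma 2.** Let $\psi(\kappa)=\kappa^{-1}+\kappa^{-5/4}$, and define
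$$U(\kappa)=\min\Big\{1,\Big(\psi(\kappa)-\frac1{2L}\Big)^+\Big\},\qquad\Psi_t=\sum_IU(\kappa_I(M_t)).$$
The function $U$ is nonincreasing, with $U(0)=1$, so a rise in the incumbent can only lower each term. Hence $\Delta_t:=\Psi_{t+1}-\Psi_t+1/(2L)\le3$ in every period.

Consider a period $t<\tau_L$ in which the tested segment has depth $\kappa>\kappa_0$. Since $e^{-L}<G_t\le e^{-2\kappa}$, we have $\kappa<L/2$. Suppose $|\xi|\le\kappa^{1/8}$ and $\kappa_0$ is large. By Lemma 1(d), the three depths $\kappa,\kappa_1,\kappa_2$ lie in $(\kappa_0,3L/2)$, where $U=\psi-1/(2L)$. Therefore
$$\Delta_t=\psi(\kappa_1)+\psi(\kappa_2)-\psi(\kappa)\le\kappa^{-11/8}+(2^{-1/4}-1+o(1))\kappa^{-5/4}\le-\kappa^{-5/4}/10 .$$
It follows that, for $\kappa_0$ large,
$$\mathbb E[e^{\Delta_t}\mid\mathcal F_t]\le e^{-\kappa^{-5/4}/10}+2e^3e^{-\kappa^{1/4}/2}\le1 .$$
Let $n_t$ count the shallow periods before $t$. Then $\exp(\Psi_t+(t-1)/(2L)-3n_t)$, stopped at $\tau_L$, is a supermartingale. It starts at $e^{\Psi_1}\le e$, and $\Psi_t\ge0$. ∎

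**Proof of Lemma 3.** *Step 1: A supermartingale.* With the weights $h_I,k_I$ of Lemma C.2, define
$$D_t(m)=\mathbf 1\{m>M_t\}\sum_Ik_I(m)\prod_{I'\ne I}h_{I'}(m),\qquad Y_t=\int_{M_t}^\infty(m-M_t)^{1/4}D_t(m)\,dm .$$
By Lemma C.2(a), $\mathbb E[D_{t+1}(m)\mid\mathcal F_t]=D_t(m)$. As $M_t$ is nondecreasing, $Y_t$ is a positive supermartingale. By Lemma C.2(c),
$$\mathbb EY_1\le C\,\mathbb E\int_0^\infty y^{1/4}(|f(1)|+y)^{3/4}e^{-2y^2}dy\le C.$$

*Step 2: In a shallow period, most of $Y_t$ comes from levels near the incumbent.* Fix a shallow period $t$, write $G=G_t$, and regard all quantities as functions of $y=m-M_t$. We claim that, for some absolute $u_0\ge1$,
$$Y_t\ge cG^{1/2},\qquad\int_{uG}^\infty y^{1/4}D_t(y)\,dy\le Cu^{-1/4}Y_t\quad(u\ge4u_0).\tag{A.2}$$

Let $\kappa_*$ be as in Lemma C.2(b). By Lemma 1(b), any segment with $\kappa_I(0)<\kappa_*$ has $b_I(0)\le CG$. By Lemma 1(a), we can choose $u_0$ so that $\kappa_I(y)\ge\kappa_*$ for all $I$ and all $y\ge u_0G$. On this range, $W(y)=\prod_Ih_I(y)$ is nonincreasing and at least one, and $D_t(y)\asymp W(y)\sum_Ik_I(y)$. Put $W_0=W(2u_0G)$.

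The segment about to be tested has reach $b\asymp G$ at $y=0$. For $y\in[u_0G,2u_0G]$, its depth lies between $1$ and $\kappa_0+2y/b+y^2/b^2\le C$. A depth of at least one implies $d_2(y)\ge\sqrt a$, so $d_2(y)/a\ge1/(2b)$. Lemma C.2(c) now gives $k_I(y)\ge cG^{-3/4}$, and hence
$$Y_t\ge cW_0G^{1/2}.\tag{A.3}$$

Now let $y\ge4u_0G$. For each segment put $\kappa_I=\kappa_I(y)$ and $\zeta_I=y\,d_2(y)/a$, and note that $\zeta_I\le\kappa_I$. Since $\kappa_I(y)-\kappa_I(y/2)\ge\zeta_I/2$, Lemma C.2(b) gives
$$W(y)\le W_0\,e^{-c\Sigma},\qquad\Sigma=\sum_I\zeta_I/\kappa_I^2 .$$
The gain of $I$ over $M_t+y$ is at most $G$, and $b_I(y)\ge y/(2\zeta_I)$. So Lemma 1(b) gives $e^{-2\kappa_I}/\zeta_I\le C\kappa_IG/y$. Consequently
$$y^{3/4}k_I(y)\le C\zeta_I^{3/4}e^{-2\kappa_I}
=C\,\frac{\zeta_I}{\kappa_I^2}\Big(\frac{e^{-2\kappa_I}}{\zeta_I}\Big)^{3/4}\zeta_I^{1/2}\kappa_I^2e^{-\kappa_I/2}
\le C\,\frac{\zeta_I}{\kappa_I^2}\Big(\frac Gy\Big)^{3/4}.$$
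Because $\Sigma e^{-c\Sigma}\le C$, we obtain $D_t(y)\le CW_0G^{3/4}y^{-3/2}$. Integrating and using (A.3) proves (A.2).

*Step 3: A shallow period contracts $\sqrt{Y_t}$.* All expectations in this step are conditional on $\mathcal F_t$. At the tested point, $z\le C$ by Lemma 1(c), and $\sigma\ge G$. The event $A=\{\xi\ge z+1\}$ therefore has probability at least some absolute $p_0>0$, and it implies $M_{t+1}\ge M_t+G$. Put
$$V=\frac{Y_{t+1}}{Y_t},\qquad X=\frac1{Y_t}\int_{M_t}^\infty(m-M_t)^{1/4}D_{t+1}(m)\,dm,$$
and let $X'$ be the part of $X$ coming from $m>M_t+uG$. Then $V\le X$ and $\mathbb EX=1$. By (A.2), we can fix $u$ so that $\mathbb EX'\le p_0/8$.

On $A$ we have $X-V\ge\eta(X-X')$, where $\eta=1-(1-1/u)^{1/4}$. The event $A\cap\{X'\le1/4\}$ has probability at least $p_0/2$. On it, either $V\le1/2$ or $X-V\ge\eta/4$. Hence
$$2-2\,\mathbb E\sqrt V=\mathbb E\big[(1-\sqrt V)^2+(X-V)\big]\ge c .$$

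In all other periods, $\mathbb E\sqrt V\le1$ by Jensen's inequality. So $e^{c_0n_t}\sqrt{Y_t}$, stopped at $\tau_L$, is a supermartingale for some absolute $c_0>0$. If shallow period number $n+1$ occurs, then at that time $n_t=n$ and $\sqrt{Y_t}\ge ce^{-L/4}$ by (A.2). The maximal inequality completes the proof. ∎

**Proof of Proposition 1.** Split according to whether $N_L>T/(12L)$. Lemmas 2 and 3 give
$$\mathbb P(\tau_L>T)\le Ce^{L/4-cT/L},$$
and summing over $T$ gives $\mathbb E\tau_L\le CL^2$.

At time $\tau_L$, Lemma 1(b) bounds the expected overshoot of each segment by $\min\{C(1+\kappa)e^{-L},e^{-2\kappa}\}\le CLe^{-L}$. There are $\tau_L$ segments, so $\mathbb Er_{\tau_L}\le CL^3e^{-L}$. Since $r_T\le M$ and $\mathbb EM^2=1$,
$$\mathbb Er_T\le\mathbb Er_{\tau_L}+\mathbb P(\tau_L>T)^{1/2}.$$
Take $L$ to be a small multiple of $\sqrt T$. ∎

**Proof of Theorem 2.** By Markov's inequality and Lemma C.1(c), $\mathbb P(r_T>\varepsilon)\le\min\{\mathbb Er_T/\varepsilon,\ e^{-\varepsilon^2/2}\}$. With Proposition 1, this gives the lower bound on $\mathcal J_T$.

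For the upper bound, put $\delta=T^{-1/4}$, $K=6T^{1/4}$ and $\ell(x)=K\min\{2x,1\}$. Let $F\in\mathcal F_T$ be the event that every observed value is within $\delta$ of $\ell$. By Lemma C.1(b), $\mathbb P(F)\ge e^{-C\sqrt T}$. On $F$ we have $|M_t-K|\le\delta$ for $1\le t\le T$.

Fix such a $t$ and work on $F$. Among the segments whose right endpoint exceeds $1/2$, one has length $a\ge1/(2T)$. Its gaps are at most $2\delta$ and $2\delta+2Ka$. Its depth is therefore at most $8\sqrt T+24$, and its reach is at least $cT^{-5/4}$. By Lemma 1(b), $G_t\ge e^{-17\sqrt T}$ for large $T$.

On the other hand, $\ell$ is concave, so $\mu(x)\le K/2+\delta$ for $x\le1/4$. As $\sigma(x)\le1/2$, the gain at such a point is at most $e^{-(K-4\delta)^2/2}$. This is less than $e^{-17\sqrt T}$ for large $T$.

Hence, on $F$, no product in $(0,1/4]$ is tested. The leftmost segment is longer than $1/4$, and its endpoint values are at least $-\delta$. Applying (3.1) at level $K+\delta+\varepsilon$ gives
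$$\mathbb P(r_T>\varepsilon)\ge\mathbb P(F)\,e^{-8(K+2\delta+\varepsilon)^2}\ge e^{-C(\sqrt T+\varepsilon^2)}.\qquad∎$$

**Proof of Theorem 3.** Let a segment have length $a_I$ and increment $\Delta_I$. At the level of its higher endpoint, its depth is zero and its reach is $b_I=a_I/(\sqrt{a_I}+|\Delta_I|)$. By Lemma 1(b), its gain under SB lies between $cb_I$ and $b_I$.

*Lower bound on $\mathcal J_T$.* Suppose the largest gain exceeded $T^{-1/2}$ at all times $1\le t<T$. By Lemma 1(c), all $T$ final segments would be longer than $1/T$, which is impossible. So there is a stopping time before $T$ at which every $b_I$ is at most $C/\sqrt T$. Lemma 1(a) and (3.1) give $\mathbb P(r_T>\varepsilon)\le CTe^{-c\varepsilon\sqrt T}$. Combine this with $\varepsilon\sqrt T\ge T^{1/3}$ and Lemma C.1(c).

*Upper bound on $\mathcal J_T$.* Let $\lambda=A\max\{\sqrt T,\varepsilon\}$, where $A$ is a large constant chosen last. No other constant below depends on $A$.

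We first show that steep segments are rarely tested. A test with innovation $\xi$ increases $\sum_I\Delta_I^2/a_I$ by exactly $\xi^2$. Let $\chi$ be the sum of the $T$ squared innovations, so that $\mathbb Ee^{\chi/4}=2^{T/2}$. At every time $t\le T$,
$$1=\sum_Ib_I^2\big(1+|\Delta_I|/\sqrt{a_I}\big)^2\le2(T+\chi)\max_Ib_I^2 .$$
The largest gain is thus at least $c(T+\chi)^{-1/2}$. A segment with $|\Delta_I|/a_I\ge\lambda$ has gain at most $1/\lambda$, so it can be tested only if $T+\chi\ge c\lambda^2$. For large $A$, this event has probability at most $e^{-c_1\lambda^2}$.

We next construct a cliff. Put $v_0=1$, and let $v_{n+1}$ be the point that SB would test in the segment $[0,v_n]$. It depends only on $v_n$ and $f(v_n)$. At all times, the leftmost segment of SB is one of the $[0,v_n]$. If $|f(v_n)|\le\sqrt{v_n}$, Lemma 1(b) and (c) give $v_{n+1}/v_n\in[c,1-c]$. Let $j\ge1$ be the first index with $v_j\le\varepsilon/\lambda$, and let $E$ be the event that:

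1. $f(v_n)/\sqrt{v_n}\in[-1,-1/2]$ for all $n<j$;
2. $f(v_j)+\varepsilon\in[-2\sqrt{v_j},-\sqrt{v_j}]$;
3. $f\le0$ on $[v_j,1]$;
4. $\max_{[0,v_j]}f>\varepsilon$.

Under condition 1, we have $j\le C\log(\lambda/\varepsilon)$ and $v_j\ge c\varepsilon/\lambda$. Moreover, each $f(v_n)/\sqrt{v_n}$ with $n\le j$ is conditionally normal, with mean in $[-1,0]$ and variance in $[c,1]$. So conditions 1 and 2 hold with probability at least $c^{j+1}e^{-C\varepsilon\lambda}$.

Given these values, each interval $[v_{n+1},v_n]$ has depth at least $c$ at level $0$. The interval $[0,v_j]$ has depth at most $C(1+\varepsilon\lambda)$ at level $\varepsilon$. Since $\lambda/\varepsilon\le(\varepsilon\lambda)^2$, (3.1) and the independence of the bridges give $\mathbb P(E)\ge e^{-C_1\varepsilon\lambda}$.

On $E$, the interval $[0,v_j]$ has slope at least $\lambda$ in absolute value. Unless SB tests it as a segment, $M_T=0$ and $r_T>\varepsilon$. Taking $A\ge2C_1/c_1$ and using $\lambda\ge A\varepsilon$, we get
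$$\mathbb P(r_T>\varepsilon)\ge e^{-C_1\varepsilon\lambda}-e^{-c_1\lambda^2}\ge\tfrac12e^{-C_1\varepsilon\lambda}.\qquad∎$$

**Proof of Theorem 6.** Put $\lambda=2(T-1)/\pi$. The sampling density is at least $2/\pi$. Thus, for each $s$, the probability that $x_s$ is the left end of a segment of length $a_s>a$ is at most $e^{-\lambda a}$. This gives $\mathbb Ee^{\lambda a_s}\le1+\lambda$, where we set $a_s=0$ if there is no such segment. Since $2\varepsilon^2/a_s\ge2\varepsilon\sqrt{2\lambda}-\lambda a_s$, the probability of a miss inside some segment is at most
$$(T+1)(1+\lambda)\,e^{-4\varepsilon\sqrt{(T-1)/\pi}}.$$

The interval to the right of all tested points is longer than $a$ with probability at most $e^{-2T\sqrt a/\pi}$. If it is shorter, it contains a miss with probability at most $e^{-\varepsilon^2/(2a)}$. With $a=(\varepsilon^2/T)^{2/3}$, this interval contributes at most $2e^{-(\varepsilon T)^{2/3}/2}$. These estimates give the lower bounds on $\mathcal J_T$ for $\varepsilon\le\sqrt T$. Lemma C.1(c) covers larger $\varepsilon$.

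Conversely, consider the open interval of length $a\le1/2$ centred at $1/2$. Require that it contain no test, that $|f|\le\delta$ outside it, and that $f$ exceed $\delta+\varepsilon$ inside it. By Lemma C.1(b) and (3.1),
$$\mathcal J_T(\varepsilon)\le-T\log\Big(1-\frac2\pi\arcsin a\Big)+\frac{\pi^2}{8\delta^2}+\frac{2(\varepsilon+2\delta)^2}a .$$
For the uniform bound, take $\delta=\varepsilon$ and $a=\min\{1/2,\varepsilon/\sqrt T\}$. For fixed $\varepsilon$, take $\delta=T^{-1/8}$ and $a=\varepsilon\sqrt{\pi/T}$. ∎

**Proof of Corollaries 1 and 2.** Theorems 3 and 6 with $\varepsilon=T^{-1/6}$ show that SB and RB have mean regret at least $e^{-CT^{1/3}}$. The grid has mean regret at least $cT^{-1/2}$ (Ritter, 1990). Compare these bounds with Proposition 1. The rest of Corollary 1 follows by comparing the exponents in Theorems 1, 2, 3 and 6.

For Corollary 2, insert the same exponents into
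$$\mathbb P(w_T>\varepsilon)\le Se^{-\mathcal J_T(\varepsilon)},\qquad\mathbb P(w_T\le\varepsilon)\le\exp\big(-Se^{-\mathcal J_T(\varepsilon)}\big).$$
For part (b), use instead $\mathbb Ew_T\le S\,\mathbb Er_T$ and Markov's inequality. ∎

## B Supporting Results for Section 7

**Proof of Theorem 4.** The upper bound on the probability follows from Proposition 1 and Markov's inequality. For the lower bound, fix $\eta\in(0,1/18)$. Put $K=L^{1/4}$ and $v_*=K^2/(\eta L)$, and let $L$ be large.

Let $1=v_0>v_1>\cdots$ be the successive right endpoints of the leftmost segment up to time $\tau_L$. The path on $[v_n,1]$ determines whether $[0,v_n]$ is tested, and where. We may therefore reveal the whole path on $[v_n,1]$ at stage $n$. The path on $[0,v_n]$ remains a Brownian bridge.

*Reaching a short segment.* Let $v$ be the first $v_n\le v_*$, or the last $v_n$ if there is none. Let $B$ be the event that $|f(x)-Kx|\le1$ on $[v,1]$. By Lemma C.1(b), $\mathbb P(B)\ge e^{-o(L)}$. On $B$, the incumbent lies in $[K-1,K+1]$ until a test falls inside $(0,v)$.

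By (A.1), the gain is maximized between the midpoint of a segment and the point that divides it in the ratio of its gaps. On $B$, the right gap of the leftmost segment is at most twice its left gap. Hence $v\ge v_*/3$.

If $[0,v]$ is not tested before the search stops, its depth at level $K+1+\varepsilon$ is at most $4\eta L$. The conditional miss probability is then at least $e^{-L}$.

*Tuning the depth.* Otherwise $v\le v_*$, both gaps are $K+O(1)$, and the segment is tested at some $v'\in[v/3,2v/3]$. Thus $K^2/v'\in[\eta L,9\eta L]$. Choose an integer $k\ge0$ and $\gamma\in[1,2)$ such that
$$2^k\gamma K^2/v'=(1+\eta)L/2 ,$$
and note that $2^k\le1/\eta$. We impose three requirements.

1. The value $f(v')$ lies in $[(1-\gamma)K-1,(1-\gamma)K]$. Its conditional mean is bounded and its conditional variance lies in $[cv_*,1]$. So this has probability at least $e^{-C\eta L}$.
2. Each of the next $k$ tests in the leftmost segment, if it is made, has $|\xi|\le1$.
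3. The path stays below $K-1$ on $[v',v]$ and on each piece that these tests cut off from the leftmost segment.

Under requirements 1 and 2, all the new endpoint values are at most $C+k$. So each of the at most $2k+1$ conditions in 2 and 3 has conditional probability at least $1/2$.

Under all three requirements, the incumbent stays in $[K-1,K+1]$, and both gaps of the leftmost segment exceed $K/2$. Moving the level within $[K-1,K+1+\varepsilon]$ therefore changes the depth by a factor $1+o(1)$. The depth starts at $(1+o(1))\gamma K^2/v'$, and each test multiplies it by $2+o(1)$, by Lemma 1(d). After $k$ tests it would exceed $L/2$, so the gain would be below $e^{-L}$ and no further test would be made there.

At time $\tau_L$, the leftmost segment thus has depth at most $(1+2\eta)L/2$ at level $K+1+\varepsilon$. By (3.1),
$$\mathbb P(r_{\tau_L}>\varepsilon)\ge e^{-(1+C\eta+o(1))L}.$$
Letting $\eta\downarrow0$ completes the proof. ∎

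**Proof of Theorem 5.** (a) The regret is at most that of either part alone. Apply Theorem 1 and Proposition 1.

(b) For $\theta>1/8$, use Theorem 1. Suppose $\theta\le1/8$ and $T$ is large, and reveal $f(1)$ at the end. Fix $w>0$ with $(\varepsilon+2w)^2\le(1+\theta)\varepsilon^2$, and put $\omega=(\theta/T)^{1/4}$. Let $F$ be the event that the revealed values lie in $[-\omega,\omega]$ at points of $[0,\theta]$, and in $[-w,\omega]$ elsewhere.

Apply Lemma C.1(a) on $[0,\theta]$, require $f(\theta)\le0$ using symmetry, and apply the lemma again on $[\theta,1]$. This gives
$$\mathbb P(F)\ge\tfrac12e^{-\pi^2\theta/(8\omega^2)}\cdot\frac\omega w\,e^{-\pi^2/(2w^2)}\ge e^{-2\sqrt{\theta T}}.$$

Suppose $F$ holds and some segment is longer than $(1+4\theta)/T$. By (3.1), the conditional probability that $r_T>\varepsilon$ is at least
$$e^{-2(1+\theta)\varepsilon^2T/(1+4\theta)}\ge e^{-2(1-2\theta)\varepsilon^2T}.$$
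By the hypothesis on $\mathcal J_T(\varepsilon)$, this part of $F$ has probability at most $e^{-\theta\varepsilon^2T}\le\mathbb P(F)/2$.

On the rest of $F$, at least $(1-5\theta)T$ segments are needed to cover $(\theta,1]$. At most $5\theta T+1$ segments then lie inside $[0,\theta]$, and they have total length at least $\theta-2/T$. One of them has length at least $1/(6T)$. At level $2\omega\ge M_T+\omega$, its depth is at most $54\omega^2T=54\sqrt{\theta T}$. Therefore
$$\mathbb Er_T\ge\tfrac12\,\omega\,\mathbb P(F)\,e^{-108\sqrt{\theta T}}\ge e^{-111\sqrt{\theta T}}.\qquad∎$$

## C Helpful Results

**Lemma C.1.** *(a) A Brownian motion started at distance $x$ from one end of an interval of width $d$ stays in that interval for time $t$ with probability at least $\sin(\pi x/d)\,e^{-\pi^2t/(2d^2)}$.*

*(b) If $\ell$ is Lipschitz and $\ell(0)=0$, then*
$$\mathbb P\Big(\max_{[0,1]}|f-\ell|\le\delta\Big)\ge\exp\Big(-\frac12\int_0^1\ell'(x)^2dx-\frac{\pi^2}{8\delta^2}\Big).$$

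*(c) $\mathbb P(r_T>\varepsilon)\le\mathbb P(M>\varepsilon)\le e^{-\varepsilon^2/2}$.*

**Proof.** These facts are standard. For (a), take the interval to be $[0,d]$ and stop the martingale $e^{\pi^2s/(2d^2)}\sin(\pi B_s/d)$ on exit. For (b), combine (a) with the Cameron–Martin formula, the symmetry of the centred tube, and Jensen's inequality. Part (c) is the reflection principle. ∎

**Lemma C.2.** *To each segment $I$ and level $m$ with positive gaps $d_1\le d_2$, one can assign positive weights $h_I(m)$ and $k_I(m)$ with the following properties.*

*(a) If a test at $x$ splits $I$ into $I'$ and $I''$, then, given the past,*
$$\mathbb E[h_{I'}h_{I''};\,f(x)<m]=h_I,\qquad\mathbb E[k_{I'}h_{I''}+h_{I'}k_{I''};\,f(x)<m]=k_I .$$

*(b) The weight $h_I$ is a function $h$ of the depth $\kappa$. There is $\kappa_*\ge1$ such that $1\le h\le2$ and $(\log h)'\le-c/\kappa^2$ on $[\kappa_*,\infty)$.*

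*(c) We have $k_I\le C(d_2/a)^{3/4}e^{-2\kappa}$. If $\kappa\ge1$, then also $k_I\ge c(d_2/a)^{3/4}e^{-2\kappa}$.*

**Proof.** Let $\nu=3/8$, and let $\mathsf I_\nu,\mathsf K_\nu$ be the modified Bessel functions. For $x,y>0$ define
$$P_a(x,y)=\frac{\sqrt{xy}}a\,e^{-\frac{x^2+y^2}{2a}}\,\mathsf I_\nu\Big(\frac{xy}a\Big),\qquad E_a(y)=a^{-\nu-1}y^{\nu+1/2}e^{-\frac{y^2}{2a}},$$
$$Q_a(x,y)=\int_0^aE_s(x)E_{a-s}(y)\,ds .$$
The Bessel process of index $\nu$ has transition density $(y/x)^{\nu+1/2}P_a(x,y)$. Its density from $0$ is a constant multiple of $y^{\nu+1/2}E_a(y)$ (Revuz and Yor, 1999, Chapter XI, §1). Writing products for composition of kernels on $(0,\infty)$, the Chapman–Kolmogorov equations give $P_aP_{a'}=P_{a+a'}$ and $E_aP_{a'}=E_{a+a'}$. Splitting the integral that defines $Q_{a+a'}$ at $s=a$ gives
$$Q_{a+a'}=Q_aP_{a'}+P_aQ_{a'}.$$

Let $\phi_a$ be the $N(0,a)$ density, and set
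$$h_I=\frac{P_a(d_1,d_2)}{\phi_a(d_1-d_2)},\qquad k_I=\frac{Q_a(d_1,d_2)}{\phi_a(d_1-d_2)}.$$

(a) Let the new segments have lengths $a'$ and $a''$, the first adjoining the endpoint with gap $d_1$. The new gap $y$ has density $\phi_{a'}(d_1-y)\phi_{a''}(y-d_2)/\phi_a(d_1-d_2)$. The two kernel identities give the claim.

(b) We have $h(\kappa)=\sqrt{2\pi\kappa}\,e^{-\kappa}\mathsf I_\nu(\kappa)$. The large-argument expansions of $\mathsf I_\nu$ and $\mathsf I_\nu'$ (Olver et al., 2010, §10.40) give
$$h=1+\frac7{128\kappa}+O(\kappa^{-2}),\qquad h'=-\frac7{128\kappa^2}+O(\kappa^{-3}).$$

(c) With $p=d_1/\sqrt a$ and $q=d_2/\sqrt a$, the substitution $v=s/(a-s)$ gives
$$k_I=\sqrt{2\pi}\,a^{-\nu}\kappa^{\nu+1/2}e^{-\kappa}\int_0^\infty v^{-\nu-1}(1+v)^{2\nu}e^{-p^2/(2v)-q^2v/2}\,dv .$$
Now use $(1+v)^{2\nu}\asymp1+v^{2\nu}$ and
$$\int_0^\infty v^{\pm\nu-1}e^{-p^2/(2v)-q^2v/2}\,dv=2(p/q)^{\pm\nu}\,\mathsf K_\nu(\kappa).$$
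These yield $k_I\asymp(d_2/a)^{2\nu}\sqrt\kappa\,e^{-\kappa}\mathsf K_\nu(\kappa)$. Finally, $\mathsf K_\nu(\kappa)\le\mathsf K_{1/2}(\kappa)=\sqrt{\pi/(2\kappa)}\,e^{-\kappa}$ for all $\kappa>0$, and $\mathsf K_\nu(\kappa)\asymp\mathsf K_{1/2}(\kappa)$ for $\kappa\ge1$. ∎
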